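# Padded Hybrid Models: Exactly NC¹, up to Nearly Polynomial Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid language models interleave attention with linear recurrent layers such as Gated DeltaNet (GDN). Merrill et al. (2026a) proved that, with polynomial padding, they recognize every language in $\mathsf{NC}^1$. The known upper bound is the possibly larger class $\mathsf{PNC}^1$, whose best Boolean simulation has depth $O(\log N\log^*N)$ on $N$ tokens. We prove the converse of their theorem: padded hybrid models recognize *exactly* uniform $\mathsf{NC}^1$. This holds at logarithmic precision, and it continues to hold when recurrent outputs carry $N^{1/(\log^*N)^2}$ bits. Extending it to $N^\delta$ bits for any fixed $\delta>0$ would imply $\mathsf{NC}^1=\mathsf{PNC}^1$. The proof approximates a long matrix product by an arithmetic formula of low degree, and then evaluates that formula exactly in logarithmic Boolean depth. As a consequence, under padding, one GDN layer with Boolean outputs can replace any fixed number of interleaved recurrent layers.

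## 1 Introduction

Circuit complexity gives a sharp account of fixed-depth transformers. They lie in $\mathsf{TC}^0$ (Merrill and Sabharwal, 2023; Chiang, 2025), and with averaging-hard attention and polynomial padding they recognize all of it (Merrill and Sabharwal, 2025). GDN layers (Yang et al., 2025) with negative eigenvalues can also compose permutations (Grazzi et al., 2025). Combining these abilities, Merrill et al. (2026a, Theorem 3) showed that padded hybrid models contain $\mathsf{NC}^1$.

However, no matching upper bound accompanies this result. A GDN head multiplies a long sequence of noncommuting matrices, and the general simulation of such products has an extra $\log^*N$ factor in depth (Jung, 1985; Merrill et al., 2026b). It was therefore possible that hybrid models exceed $\mathsf{NC}^1$ even at logarithmic precision.

We show that they do not, provided that the answer does not depend on the direction in which recurrent outputs are rounded. Theorem 1 turns the containment into an equality for a range of precisions that stops just short of polynomial. It also covers exact evaluation over rationals of logarithmic length.

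The main technical step is Theorem 2, which computes $N^{1/(\log^*N)^2}$ bits of a product of $N$ fixed-size contractions in uniform $\mathsf{NC}^1$. Theorem 3 shows that little room remains for improving the precision range. Together, these results locate the point at which hybrid models could begin to exceed $\mathsf{NC}^1$.

## 2 Model Overview

### 2.1 Architecture

A hybrid model has fixed parameters, width and depth. An input of length $n$ is preceded by a start token and followed by polynomially many blanks. We write $N$ for the total length. For a matrix $X$, let $\|X\|$ be its operator norm and $|X|$ its largest absolute entry. Logarithms are base two.

**Definition 1: Linear Heads.** A linear head of fixed dimension $d$ receives rational matrices $A_t,B_t$ and a rational query $\mathbf q_t$ at each token. It computes
$$S_0=0,\qquad S_t=S_{t-1}A_t+B_t,\qquad \mathbf y_t=S_t\mathbf q_t .$$
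It is a *GDN head* if
$$A_t=\alpha_t(I-2\beta_t\mathbf k_t\mathbf k_t^\top),\qquad B_t=\mathbf v_t\mathbf k_t^\top,$$
where $\|\mathbf k_t\|=1$ and $\alpha_t,\beta_t\in[0,1]$.

We include the endpoints of the gate intervals, which the constructions of Merrill et al. (2026a) also use. A GDN transition is symmetric with eigenvalues in $[-1,1]$, so $\|A_t\|\le1$.

The other operations are embeddings, attention, feedforward layers, normalization, projections and gates. They may use logarithmic or polynomial precision. Our upper bound needs only the known fact that these operations, including their rounding, are uniform $\mathsf{TC}^0$ functions (Merrill and Sabharwal, 2023; Chiang, 2025).

### 2.2 Precision

Let $p=p(N)\ge1$ be an integer computable in $\mathsf{NC}^1$ from $1^N$.

**Definition 2: Precision $p$.** A head has precision $p$ if $|B_t|,|\mathbf q_t|\le2^p$ and each entry of $\mathbf y_t$ is replaced by a multiple of $2^{-p}$ at distance less than $2^{-p}$. A *run* is an execution with any such choices. A model recognizes a language if every run gives the correct answer.

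Thus representable outputs are returned exactly, and other outputs may be rounded either way. We call a head *stable* if $\|A_t\|\le1+p/N$. GDN heads are stable, and the slack allows for small errors in key normalization.

**Why Allow Either Direction?** Always rounding down would reveal the sign of an exponentially small output even when $p=1$. By the construction for Theorem 3, that sign already decides $\mathsf{PNC}^1$, so $p$ would no longer limit the precision being used. The same issue arises for floats with exponential dynamic range, which Definition 2 excludes. We also exclude constructions that use rounding inside the recurrence as a nonlinearity (cf. Petty et al., 2026).

**Definition 3: Moderate Precision.** Let $L=\max(2,\log^*N)$. We call $p$ *moderate* if
$$\log p=O\!\left(\frac{\log N}{L\log L}\right).$$

Examples include $O(\log N)$, $2^{(\log N)^{0.99}}$ and $N^{1/(\log^*N)^2}$. If $p$ is moderate, then so is $O(p+\log N)$.

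## 3 Exact Expressive Power of Hybrid Models

All circuit classes below are $\mathsf{FO}$-uniform. In particular, $\mathsf{NC}^1$ means alternating logarithmic time (Ruzzo, 1981; Barrington et al., 1990).

### 3.1 Background: Known Bounds

**Padded Hybrids Contain NC¹.** Every $\mathsf{NC}^1$ language has a first-order reduction to composing transpositions of five points (Barrington, 1989; Barrington et al., 1990). Merrill et al. (2026a) implement the reduction with padded attention and the composition with GDN.

**Linear Recurrences Lie in PNC¹.** The class $\mathsf{PNC}^1$ consists of sign tests for logarithmic-depth arithmetic circuits over the integers (Caussinus et al., 1998). Merrill et al. (2026b) place linear RNNs in this class. They prove an $\mathsf{NC}^1$ bound for permutation-diagonal transitions and show that DeltaNet solves $\mathsf{PNC}^1$-complete problems over the rationals. Accordingly, Merrill et al. (2026a, Appendix B.3) identify $\mathsf{PNC}^1$ as the power of padded hybrids, up to uniformity.

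### 3.2 Padded Hybrid Models Recognize Exactly NC¹

Once precision is bounded, the characterization becomes $\mathsf{NC}^1$.

**Theorem 1: Exact Power of Padded Hybrid Models.** *Let $p$ be moderate. With polynomial padding, fixed-depth hybrid models of averaging-hard attention and GDN at precision $p$ recognize exactly $\mathsf{NC}^1$.*

*The upper bound also allows softmax attention and any mixture of the following heads:*

1. *Stable linear heads at precision $p$.*
2. *Stable linear heads evaluated without rounding, where the entries of $B_t,\mathbf q_t,\mathbf y_t$ have $O(\log N)$-bit numerators and denominators.*
3. *Arbitrary linear heads evaluated without rounding, where $A_t,B_t,\mathbf q_t$ are dyadic and the entries of $\mathbf y_t$ are multiples of $2^{-p}$ of absolute value at most $2^p$.*

*Proof Sketch.* The known lower bound can be realized with head outputs in $\{0,1\}$, which rounding leaves unchanged. For the upper bound, each output is a sum of $N$ or fewer terms, each containing one product of consecutive transitions. Theorem 2 computes all these products in parallel to sufficient accuracy. Appendix B gives the full proof. ∎

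Padded transformers with averaging-hard attention recognize exactly $\mathsf{TC}^0$, so Theorem 1 determines the assumption needed for a separation.

**Corollary 1.1: The Separation Assumption Is Necessary.** *At moderate precision, some language separates padded hybrid models from padded transformers if and only if $\mathsf{TC}^0\ne\mathsf{NC}^1$.*

In particular, replacing formula evaluation by another task cannot weaken the assumption. Applying the two directions of Theorem 1 in succession also gives a normal form.

**Corollary 1.2: One Recurrent Layer Suffices.** *Every language recognized by a model in Theorem 1 is recognized, with polynomial padding, by an attention block followed by one GDN layer whose heads output only zeros and ones.*

### 3.3 Long Products Can Be Computed Accurately in Logarithmic Depth

**Theorem 2: Products at Moderate Precision.** *Fix $d$ and a moderate $p$. Given at most $N$ matrices of size $d\times d$, with entries of $N^{O(1)}$ bits, the following are computable in $\mathsf{NC}^1$:*

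- *(a) their product to entrywise error at most $2^{-p}$, if they are rational and have operator norm at most one;*
- *(b) their product modulo $3^p$, if they are integral.*

*Proof Sketch.* Arrange the factors in a binary tree of height $h=\lceil\log N\rceil$, and compute a rough value at every node. Then $s=\lceil\log p\rceil$ Newton steps give the required accuracy. Executing these steps one after another would be too deep, so we unroll them into one arithmetic formula of depth $O(h)$.

Every multiplication in this formula has an argument from an earlier Newton step. A path passes to such an argument at most $s$ times, which keeps the degree low. We evaluate the formula by $O(L)$ nested rounds of Chinese remaindering. The conversion costs charged to ordinary edges form a convergent series. Only the $s$ special edges on a path pay a growing cost, giving depth $O(h+sL\log L)$. Appendix A gives the full proof. ∎

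**Origins of the Techniques.** The rough values use signed digits and online arithmetic (Avizienis, 1961; Trivedi and Ercegovac, 1977). Improving rough matrix products by algebraic corrections is familiar from derandomization (Ahmadinejad et al., 2020; Chattopadhyay and Liao, 2024). Related approximation results reach $\mathsf{AC}^1$ (Cheng and Wang, 2024; Cheng et al., 2026). Ablayev et al. (2002) obtain $\mathsf{NC}^1$ for bounded-width quantum and stochastic programs under a syntactic restriction.

The link between Newton steps and branching in trees appears in Esparza et al. (2010), and degree reduction for formulas is studied by Fournier et al. (2024). Nested Chinese remaindering is the method behind Jung's bound (Jung, 1985; Agrawal et al., 2000). Our main addition is the edge-by-edge accounting of Lemma 4 and its application to the unrolled Newton iteration.

### 3.4 Discussion: The Precision Threshold

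The $\mathsf{PNC}^1$ lower bound noted by Merrill et al. (2026a) needs only an arbitrarily small polynomial precision. Appendix B.3 verifies this under our definitions.

**Theorem 3: Polynomial Precision.** *For every rational $\delta>0$, polynomially padded hybrid models of averaging-hard attention and GDN at precision $\lceil N^\delta\rceil$ recognize every language in $\mathsf{PNC}^1$.*

Hence the exponent $1/(\log^*N)^2$ allowed by Theorem 1 cannot be replaced by a positive constant unless $\mathsf{NC}^1=\mathsf{PNC}^1$.

## 4 Conclusion

Padded hybrid models recognize exactly $\mathsf{NC}^1$ from logarithmic to nearly polynomial precision. Throughout this range, additional recurrent layers and additional alternations give no further languages. Our results do not decide whether $\mathsf{NC}^1=\mathsf{PNC}^1$, or whether fixed-depth hybrids can evaluate Boolean formulas without padding.

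## Appendix A. Proofs: Products at Moderate Precision

A function is in $\mathsf{NC}^1$ if its output has polynomial length and each output bit is decidable in alternating logarithmic time. Such functions are closed under composition and under polynomially many parallel applications. We use these standard facts.

- Iterated addition, iterated multiplication, division and Chinese remaindering over primes of logarithmic length are in uniform $\mathsf{TC}^0\subseteq\mathsf{NC}^1$ (Hesse et al., 2002).
- Products in a fixed finite monoid are in $\mathsf{NC}^1$ (Barrington et al., 1990).
- Deterministic space $S$, for $S$ at least logarithmic, is contained in alternating time $O(S^2)$ (Chandra et al., 1981).
- An alternating machine may be assumed to read one input symbol per branch, at the end of the branch (Ruzzo, 1981).

Let $h=\lceil\log N\rceil$ and append identity matrices to obtain $2^h$ factors. Place them at the leaves of a complete binary tree. Write $X_u$ for the product below node $u$, so that $X_u=X_{u0}X_{u1}$ at internal nodes.

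### A.1 Initial Approximations

**Lemma 1.** *Suppose all factors have operator norm at most one. For $j_0=O(h)$, approximations to all $X_u$ with entrywise error at most $2^{-j_0}$ are computable in $\mathsf{NC}^1$.*

*Proof.* We define digit matrices $z_{u,j}\in\{-1,0,1\}^{d\times d}$ whose partial sums $Z_{u,j}=\sum_{i=1}^j2^{-i}z_{u,i}$ satisfy
$$|X_u-Z_{u,j}|\le2^{-j}.\tag{1}$$
Note that $|X_u|\le1$ and $|Z_{u,j}|\le1$. In particular, (1) holds for $j=0$.

At a leaf, use the binary expansion of each absolute entry, multiplied by its sign, with $1=0.111\ldots$. These digits can be precomputed in $\mathsf{TC}^0$.

At an internal node, put $\kappa=\lceil\log(4d)\rceil$ and $Y_j=Z_{u0,j+\kappa}Z_{u1,j+\kappa}$. By (1) for the children,
$$|X_u-Y_j|\le2d\,2^{-j-\kappa}\le2^{-j-1}.$$
Define, entrywise,
$$z_{u,j}=\tau\big(2^j(Y_j-Z_{u,j-1})\big),\tag{2}$$
where $\tau$ equals $1$ above $1/2$, equals $-1$ below $-1/2$, and equals $0$ otherwise.

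To check (1), let $\xi\in[-2,2]$ be an entry of $2^j(X_u-Z_{u,j-1})$. The corresponding argument of $\tau$ is within $1/2$ of $\xi$. The digits $1,-1,0$ therefore imply $\xi>0$, $\xi<0$ and $|\xi|\le1$, respectively. In each case the digit is within one of $\xi$, which gives (1).

By (2), the first $j+\kappa$ digits of the children determine $z_{u,j}$. If these digits are on a work tape and $j=O(h)$, a proposed value of $z_{u,j}$ can be checked in alternating time $O(h)$. Guess $z_{u,1},\ldots,z_{u,j-1}$, universally choose an index at most $j$, and check (2) at that index. The last check is a $\mathsf{TC}^0$ computation on $O(h)$ bits. Call this the *local test*.

The procedure $\mathrm{Check}(u,j,z)$ verifies that $z_{u,j}=z$. At a leaf it reads the precomputed digit. At an internal node it runs through $i=j+\kappa,\ldots,1$ in decreasing order. For each $i$ it existentially guesses digit matrices $a_i,b_i$, and then universally chooses one of three actions:

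- call $\mathrm{Check}(u0,i,a_i)$ and return its answer;
- call $\mathrm{Check}(u1,i,b_i)$ and return its answer;
- continue the loop.

If the loop finishes, it applies the local test to the guessed digits.

A true claim is accepted by guessing the true digits. Conversely, in an accepting strategy, every guess on the continuing branch survives its recursive check. By induction on height, all these guesses are correct, so the local test forces $z=z_{u,j}$.

For the running time, keep the digit index in unary, and append the guesses and the node address to work tapes. Each loop iteration then takes constant time. The index rises by $\kappa$ on entering an internal node and falls by one on continuing. A branch starting with $j\le j_0$ thus has at most $j_0+\kappa h$ continuations and at most $h$ descents. It ends with one test or lookup of cost $O(h)$.

All the required digits, and hence all $Z_{u,j_0}$, are therefore computable in $\mathsf{NC}^1$. ∎

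### A.2 Newton Iteration on the Tree

Given a matrix $G_u$ at each node, set $X_u^{(0)}=G_u$. For $s\ge1$, set $X_u^{(s)}=X_u$ at leaves. At internal nodes, set
$$X_u^{(s)}=X_{u0}^{(s)}X_{u1}^{(s-1)}+X_{u0}^{(s-1)}X_{u1}^{(s)}-X_{u0}^{(s-1)}X_{u1}^{(s-1)}.\tag{3}$$

**Lemma 2.** *The following hold for all $u$ and $s$.*

- *(a) If all factors have norm at most one and $\|G_u-X_u\|\le4^{-h}/2$ at every node, then $\|X_u^{(s)}-X_u\|\le2^{-2^s}$.*
- *(b) If all matrices are integral and $G_u\equiv X_u\pmod3$ at every node, then $X_u^{(s)}\equiv X_u\pmod{3^{2^s}}$.*

*Proof.* Let $E_u^{(s)}=X_u^{(s)}-X_u$. For $s\ge1$ this vanishes at the leaves. Expanding (3) gives
$$E_u^{(s)}=E_{u0}^{(s)}X_{u1}^{(s-1)}+X_{u0}^{(s-1)}E_{u1}^{(s)}-E_{u0}^{(s-1)}E_{u1}^{(s-1)}.\tag{4}$$
Part (b) follows by induction on $s$ and then on height.

For (a), let $\eta_s=\max_u\|E_u^{(s)}\|$. If $\eta_{s-1}\le1$, then $\|X_u^{(s-1)}\|\le2$ for all $u$. By (4), the largest stage-$s$ error $e_\ell$ at height $\ell$ satisfies
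$$e_0=0,\qquad e_\ell\le4e_{\ell-1}+\eta_{s-1}^2.$$
Thus $4^h\eta_s\le(4^h\eta_{s-1})^2$. Since $4^h\eta_0\le1/2$, induction gives $4^h\eta_s\le2^{-2^s}$. ∎

### A.3 Formulas with Few Marked Edges

A *marked formula* is a formula with binary gates $+,-,\times$ and a set of marked edges, such that every multiplication gate has a marked edge to at least one child. For a node $w$, let $\ell(w)$ count the edges on the path from the root to $w$, and let $\sigma(w)$ count the marked ones. The *weight* of the formula is $\max_w\sigma(w)$.

**Lemma 3.** *Suppose a marked formula has depth at most $R$, weight at most $r$, and integer inputs of absolute value at most $2^b$. Its value has absolute value at most $2^{(b+R)\Delta(R,r)}$, where*
$$\Delta(R,r)=\sum_{i=0}^r\binom Ri .$$

*Proof.* Induct on $R$. The claim holds for a leaf. At an addition or subtraction gate, the exponent is at most $1+(b+R-1)\Delta(R-1,r)$.

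At a multiplication gate, one child has weight at most $r-1$. The exponent is therefore at most
$$(b+R-1)\big(\Delta(R-1,r)+\Delta(R-1,r-1)\big)=(b+R-1)\Delta(R,r).$$
Both bounds are at most $(b+R)\Delta(R,r)$. ∎

The next lemma bounds each path separately. This matters because a path that leaves a piece of the formula early must not be charged for the full depth of that piece.

**Lemma 4.** *There are a constant $c_1$ and functions*
$$a(b)=O(1),\qquad g(b)=O(\Lambda\log\Lambda),\quad\text{where }\Lambda=\max(2,\log^*b),$$
*with the following property. For every marked formula $F$ and every $b\ge2$, there are Boolean formulas of fan-in at most two that compute the bits of $F\bmod M$. Their inputs are a modulus $2\le M<2^b$ and the residues at the leaves of $F$.*

*Each path from an output to an input or constant has length at most*
$$a(b)\,\ell(w)+g(b)\,\sigma(w)+c_1b\tag{5}$$
*for some leaf $w$ of $F$. If the path ends in a bit of a leaf's residue, then $w$ is that leaf.*

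*Proof.* We induct on $b$. Let $b_0$ be a constant fixed below. For $b\le b_0$, replace each gate by constant-size Boolean formulas in its two residues and $M$. This gives (5) with constant $a(b)$ and with $g(b)=0$.

*(Parameters.)* For $b>b_0$, put
$$r=\lceil\log b\rceil,\qquad K=(\log^*b)^2,\qquad b'=c_2\,r\lceil\log K\rceil .$$
We have $\Delta(Kr,r)\le(eK)^r$. By Lemma 3, a marked formula of depth at most $Kr$ and weight at most $r$, evaluated on $b$-bit integers, has absolute value at most $2^W$, where
$$W=(b+Kr)(eK)^r .$$
Since $\log W=O(r\log K)$, Chebyshev's bound lets us fix the integer $c_2$ so that the primes below $2^{b'}$ have product greater than $2^{W+1}$. Also $b\le2^{b'}$.

Choose $b_0\ge4$ so that every $b>b_0$ satisfies
$$b'\le\min\{b/2,\ (\log b)^2\},\qquad(2\log\log b)^2\le\log b.\tag{6}$$

*(Construction.)* If $F$ is a leaf, output its residue. Otherwise, cut $F$ into pieces from the top. Starting at the root of a piece, stop each path as soon as it has traversed $Kr$ edges, has traversed $r$ marked edges, or has reached a leaf of $F$. Each stopping node that is internal in $F$ starts a new piece. Every piece $T$ is a marked formula of depth at most $Kr$ and weight at most $r$.

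Given the residues modulo $M$ at the leaves of $T$, regard them as integers and do the following.

1. Reduce them modulo every prime $\pi<2^{b'}$.
2. Evaluate $T$ modulo each $\pi$, using the induction hypothesis for $b'$ with the modulus fixed to $\pi$.
3. Reconstruct the integer of least absolute value with these residues, and reduce it modulo $M$.

By the choice of $b'$, step 3 reconstructs the integer value of $T$. Each conversion in steps 1 and 3 is a uniform $\mathsf{NC}^1$ function on $2^{O(b')}$ bits. Fix $c_1$ so that their combined depth is at most $c_1b'$. Substituting the formulas for the pieces into one another computes $F\bmod M$.

*(Path lengths.)* Consider a Boolean path that visits $J$ pieces. By induction, its portion in the $i$th piece has length at most
$$a(b')\,\ell_i+g(b')\,\sigma_i+2c_1b',$$
where $\ell_i,\sigma_i$ are measured from the root of that piece to one of its leaves, $w_i$. If the path exits the piece through a leaf, then $w_i$ is that leaf.

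Choose a leaf $w$ of $F$ at or below $w_J$. Then $\sum_i\ell_i\le\ell(w)$ and $\sum_i\sigma_i\le\sigma(w)$. For each $i<J$, either $\ell_i=Kr$ or $\sigma_i=r$. Consequently,
$$J\le1+\frac{\ell(w)}{Kr}+\frac{\sigma(w)}r .$$
Since $2b'\le b$, inequality (5) holds with
$$a(b)=a(b')+\frac{2c_1c_2\lceil\log K\rceil}{K},\qquad g(b)=g(b')+2c_1c_2\lceil\log K\rceil .$$

By (6), two recursive steps take $b$ to at most $\log b$. Each value of $\log^*b$ therefore occurs at most twice before the base case. It follows that
$$a(b)=O\Big(1+\sum_{j\ge2}\frac{\log j}{j^2}\Big)=O(1),\qquad g(b)=O\Big(\sum_{j=2}^{\Lambda}\log j\Big)=O(\Lambda\log\Lambda).\qquad∎$$

### A.4 Uniform Evaluation of the Newton Formula

**Lemma 5.** *Suppose $sL\log L=O(h)$. Given integer factors and integer matrices $G_u$ with entries of $2^{O(h)}$ bits, $X_{\mathrm{root}}^{(s)}$ is computable exactly in $\mathsf{NC}^1$.*

*Proof.* Each entry in (3) is a signed sum of $3d$ products. Fix a constant-size formula for this expression, and unroll the recurrence into a formula $F$ for one entry of $X_{\mathrm{root}}^{(s)}$. Mark every edge from a multiplication gate to an entry of the preceding stage. Then $F$ is a marked formula of depth $O(h)$ and weight at most $s$.

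By Lemma 3, its value has $2^{O(h)}$ bits. It thus suffices to evaluate $F$ modulo all primes $M<2^b$ for some $b=O(h)$. The initial reductions and the final reconstruction are in $\mathsf{TC}^0$. For each modulus, Lemma 4 gives Boolean formulas of depth
$$O(h+sL\log L+b)=O(h).$$
These formulas do not depend on $M$, which is part of their input.

*(Uniformity.)* Suppose we are given $h,s,b$, an output index, and a path of length $O(h)$ in one of these Boolean formulas, all on a read-only tape. We claim that the label at the end of the path is computable in space $O(\log^2h)$.

Follow the path through the construction of Lemma 4, with word sizes $b,b',b'',\ldots$. Store the following data.

- The type of the current node of $F$: its tree height, Newton stage, matrix entry, and position in the fixed formula for (3).
- At each recursion level, the numbers of edges and marked edges traversed in the current piece.
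- At each level except the outermost, the current prime.
- The current level, the requested bit index, and the path within the current conversion formula or base-case formula.

The node type determines the arithmetic gate, its marks, and whether it is a leaf of $F$. The counters determine which enclosing pieces end there. This tells us whether to enter a reduction formula, open a new piece with a reconstruction formula, enter a base-case formula, or read a variable. The current node of $F$ changes only in base-case formulas, where we update the counters.

Take the conversion formulas to be computation trees of fixed alternating logarithmic-time machines. They can then be followed in space $O(b')$. Primality of the inner moduli is testable in the same space. Since the word sizes decrease geometrically, the total space is $O(b'+\log h)=O(\log^2h)$.

The address of the tree node $u$ is needed only to name a variable, so we write it to the output as the path descends. The outer modulus is an input variable and is never stored. This proves the claim.

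Each bit of a label can therefore be checked in alternating time $O(\log^4h+h)=O(h)$, including the cost of reading the path from a work tape. An alternating machine now evaluates the Boolean formula from the top. At each gate it guesses the gate type and checks the guess on a separate universal branch. It then chooses a child existentially or universally, keeping track of negations. At a variable it guesses and checks the $O(h)$-bit name, and reads the variable. Every branch takes time $O(h)$. ∎

### A.5 Proof of Theorem 2

Put $s=\lceil\log p\rceil$. Since $p$ is moderate, $sL\log L=O(h)$.

For (a), apply Lemma 1 with $j_0=2h+1+\lceil\log d\rceil$. Since $\|X\|\le d|X|$, the resulting matrices $G_u$ satisfy the hypothesis of Lemma 2(a). Hence $X_{\mathrm{root}}^{(s)}$ has error at most $2^{-p}$.

To compute it, let $Q$ be the product of all denominators in the factors and the $G_u$. Multiply each factor by $Q$, and multiply $G_u$ by $Q^{2^\ell}$ when $u$ has height $\ell$. The resulting integers have polynomial length and are computable in $\mathsf{TC}^0$. By (3), this multiplies every iterate at height $\ell$ by $Q^{2^\ell}$. Apply Lemma 5 and divide by $Q^{2^h}$.

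For (b), compute $G_u=X_u\bmod3$ using products in the finite monoid of $d\times d$ matrices modulo $3$. Then apply Lemmas 2(b) and 5. ∎

## Appendix B. Proofs: Exact Expressive Power of Hybrid Models

### B.1 Upper Bound in Theorem 1

We construct one run in $\mathsf{NC}^1$. This suffices because every run gives the correct answer. The depth is fixed and all other operations are in $\mathsf{TC}^0$, so we need only simulate one linear head. Unrolling its recurrence gives
$$\mathbf y_t=\sum_{j\le t}B_jP_{j,t}\,\mathbf q_t,\qquad P_{j,t}=A_{j+1}\cdots A_t.\tag{7}$$

*(Case 1.)* Let $\rho=1+p/N$. The matrices $A_t/\rho$ have norm at most one, and $\rho^N\le4^p$. Apply Theorem 2(a) to all their interval products in parallel, with the moderate precision
$$p'=5p+\lceil\log(Nd^2)\rceil+2 .$$
After multiplication by $\rho^{t-j}$, the approximation to $P_{j,t}$ has entrywise error at most $2^{2p-p'}$. Substitution in (7) gives entrywise error at most
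$$Nd^2\,2^{2p}\,2^{2p-p'}\le2^{-p-2}.$$
Round to a nearest multiple of $2^{-p}$. The total error is at most $\tfrac34\,2^{-p}$, so this output is permitted by Definition 2.

*(Case 2.)* Let $H=N^{O(1)}$ bound the numerators and denominators. Increasing $p$ by $O(\log N)$, Case 1 approximates each entry of $\mathbf y_t$ with error less than $1/(2H^2)$. Distinct fractions with denominators at most $H$ differ by at least $1/H^2$. The true entry is therefore the only such fraction this close to the approximation. Find it in $\mathsf{TC}^0$ by trying every denominator with its nearest numerator.

*(Case 3.)* Each entry of $2^p\mathbf y_t$ is an integer of absolute value at most $4^p$. Since $9^p>2\cdot4^p$, its residue modulo $9^p$ determines it. Map all dyadic entries into $\mathbb Z/9^p\mathbb Z$ by sending $1/2$ to $(9^p+1)/2$. This ring homomorphism is computable in $\mathsf{TC}^0$. Theorem 2(b), with precision $2p$, gives the images of all $P_{j,t}$. Equation (7) then gives the required residues. ∎

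### B.2 Lower Bound in Theorem 1

This direction is Theorem 3 of Merrill et al. (2026a). We check that it holds under Definition 2.

We use the attention block from their proof, which is based on Merrill and Sabharwal (2025). For any first-order reduction with polynomial output length, a fixed-depth padded block with averaging-hard attention writes the output letters, in order, on padding tokens. A position-wise map can then assign each letter fixed gates, keys and values.

For a language in $\mathsf{NC}^1$, choose a reduction to transpositions of $\{1,\ldots,5\}$ whose product is the identity exactly on accepted inputs. Let $\mathbf u_0,\ldots,\mathbf u_5\in\{0,1\}^{12}$ have disjoint supports of size two. For $a\ne b$, the vectors $(\mathbf u_a\pm\mathbf u_b)/2$ are dyadic unit vectors.

Use five GDN heads, with $\alpha_t=1$ throughout. At the start token, head $a$ writes $(\mathbf u_0+\mathbf u_a)^\top/2$ into the first row of its state. All later values $\mathbf v_t$ are zero. At a transposition $(b\;c)$, use the key $(\mathbf u_b-\mathbf u_c)/2$ and $\beta_t=1$. This swaps $\mathbf u_b$ with $\mathbf u_c$ and fixes the other $\mathbf u_i$. At all other tokens use $\beta_t=0$.

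With query $\mathbf u_a$, the first output coordinate is $1$ if the product so far fixes $a$, and $0$ otherwise. All other coordinates are zero. These outputs are unchanged by rounding. Accept when all five heads output $1$ at the last token. This completes Theorem 1 and gives the normal form in Corollary 1.2. ∎

### B.3 Proof of Theorem 3

We use the following uniform form of the simulation of Ben-Or and Cleve (1992), due to Caussinus et al. (1998). Every $\mathsf{PNC}^1$ language has a first-order reduction to a polynomial-length program on integer registers $x_1,x_2,x_3$. Each instruction is idle or has the form $x_b\leftarrow x_b\pm x_a$ with $a\ne b$. Starting from $(1,0,0)$, the final value $f$ of $x_3$ is positive exactly on accepted inputs.

Add a spare register $x_0$, and represent the registers by the state row $\sum_{a=0}^3x_a\mathbf u_a^\top$. With $\alpha_t=1$ and $\mathbf v_t=0$, GDN provides these operations.

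- The key $(\mathbf u_a-\mathbf u_b)/2$ with $\beta_t=1/2$ replaces both $x_a$ and $x_b$ by their average.
- The key $(\mathbf u_a+\mathbf u_b)/2$ with $\beta_t=1/2$ replaces them by $(x_a-x_b)/2$ and $(x_b-x_a)/2$.
- The two coordinate vectors in the support of $\mathbf u_a$, used as successive keys, halve $x_a$ when $\beta_t=1/4$ and erase it when $\beta_t=1/2$.

Suppose $x_0=0$. To simulate $x_b\leftarrow x_b\pm x_a$, average $x_a$ with $x_0$, halve $x_b$, and combine $x_b$ with $x_0$ using the required sign. Then erase $x_0$, halve $x_a$, and halve the remaining register twice. This performs the instruction and divides all three registers by four. Inserting idle steps gives every instruction the same constant length, so the expanded program is still a first-order reduction.

Initialize the row to $(\mathbf u_0+\mathbf u_1)^\top/2$ and erase $x_0$. If the program has $m$ non-idle instructions, the final query $\mathbf u_3$ returns $4^{-m}f$. Append polynomially many idle steps and enough padding to ensure $N^\delta\ge2m$. The output is then a multiple of $2^{-p}$, so every run returns it exactly. Its sign decides the language. ∎
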